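# Tight Depth Dependence for Deep Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How the capacity of a deep kernel machine (DKM) grows with its depth is an open problem of deep kernel learning (DKL). The known upper bounds grow with the depth, while the known lower bound does not. We solve this problem for compositions of norm-bounded layers built from a smooth radial kernel, proving matching upper and lower bounds for every input dimension $d$, hidden width $w\ge2$ and layer norm $B$. At finite width, the Rademacher complexity is depth-independent exactly when $B\le1$. For every $B>1$, Gaussian DKMs of depth $l$ have minimax sample complexity of order $l^{d+1}/\ln^d l+l^{w+2}/\ln^w l$, so the width enters the exponent of the depth even for scalar inputs. At infinite width, the capacity has order $1$, $1+l^{d/2-1}$ or $B^{dl}$ according as $B<1$, $B=1$ or $B>1$. In particular, square-root dependence on the depth fails even for non-expansive layers when $d\ge5$.

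## 1. Introduction

Capacity-based bounds give guarantees that hold for every training algorithm, and their value for deep models rests on how they depend on the depth. For ReLU networks with a given number of weights, this dependence is known almost exactly (Bartlett et al., 2019). DKMs have no comparable theory. Their layers range over balls of a reproducing kernel Hilbert space (RKHS), so there are no parameters to count and no activation function to peel off.

Zhang & Zhang (2023) approached the problem by multiplying the covering numbers of the layers. For non-expansive layers of bounded pseudo-dimension they reported the rate $\widetilde O(\sqrt{l/n})$, together with a lower bound of order $1/\sqrt n$. They left open whether the dependence on $l$ can be made logarithmic or removed. Two difficulties stand in the way. RKHS balls of the usual radial kernels have infinite pseudo-dimension. Moreover, lower bounds for neural networks use exact wires and gates, whereas a Gaussian layer cannot even represent the identity map.

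We determine the true dependence. For large $n$, the worst-case Rademacher complexity of Gaussian DKMs has order $\sqrt{V/n}$, with $V$ given by Table 1.

| Hidden width | $B<1$ | $B=1$ | $B>1$ |
|---|---|---|---|
| $2\le w<\infty$ | $1$ | $1$ | $l^{d+1}/\ln^d l+l^{w+2}/\ln^w l$ |
| $w=\infty$ | $1$ | $1+l^{d/2-1}$ | $B^{dl}$ |

*Table 1.* Capacity of $l$-layer Gaussian DKMs, up to constant factors. Only the upper right entry changes for the other kernels that we treat.

The main contributions are as follows:

- We prove that layerwise covering is tight for every $B>1$ and every finite width $w\ge2$. This is the main result. It shows that linearly many layers can each store, independently and recoverably, their entropy at precision $e^{-\Theta(l)}$.
- We characterize when depth-independent bounds of order $1/\sqrt n$ exist, and we find the exact growth at the critical norm $B=1$.
- We show that for $B>1$ the rates are minimax, so no training algorithm improves on them.

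Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the upper bounds. Sections 5 and 6 give the lower bounds at finite and infinite width. Section 7 combines them and treats common kernels. Sections 8 and 9 discuss the results and conclude. Complete proofs are in the appendix.

## 2. Related Work

We review deep kernel models first and capacity bounds second.

### 2.1. Kernel Methods for Deep Learning

Cho & Saul (2009) composed fixed feature maps. Bohn et al. (2019) proved a representer theorem for compositions of trainable RKHS functions, which are the models studied here. Transitions between order and chaos are known for random wide networks (Poole et al., 2016) and for deep Gaussian processes (Dunlop et al., 2018; Kozdoba & Mannor, 2026). Liang & Tran-Bach (2022) described fixed composite kernels by branching processes. Those results concern one kernel or one prior, while ours concern the supremum over all trainable layers.

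### 2.2. Capacity-based Generalization Bounds for Deep Learning

Norm-based bounds for neural networks were given by Bartlett et al. (2017) and Golowich et al. (2018). The chain rule of Maurer (2016) applies to kernel layers but loses a constant factor at each one. For other recursive RKHS classes, Chen (2024) obtained square-root dependence on the depth, and Mohammadigohari & Sang (2027) obtained a product of layer factors.

Besides Zhang & Zhang (2023), the closest work is Sonoda et al. (2025). They classify the entropy growth of abstract compositions and show that layerwise covering is attained by a specially designed class whose layers write, shift and expand a memory. Our lower bound has to work inside a prescribed RKHS ball, with scalar output and with a norm arbitrarily close to one.

Several ingredients are classical. Lemma 4.2 follows the polynomial approximation method for a single RKHS ball (Zhou, 2002), and its Gaussian case is due to Kühn (2011). Using depth to extract many bits from one number goes back to Bartlett et al. (1998). Our version combines frequency doubling, as in Telgarsky (2016), with the shattering of a geometric sequence by a sinusoid (Vapnik, 1995).

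## 3. Preliminaries

Let $\mathcal X=[-1,1]^d$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $e_1,e_2,\dots$ for the standard basis. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the kernel, on $d$, on $B$, and on $w$ when it is finite. They never depend on the depth $l\ge2$, the sample size $n$, or the precision parameters $t$ and $\varepsilon$.

### 3.1. Deep Kernel Learning

We consider kernels $k(x-x')$ of the form
$$k(x)=\mathbb E\,e^{-S|x|^2/2},$$
where $S>0$ is a random variable with $\mathbb ES=1$ and all moments finite. Up to scaling, these are all the smooth radial kernels that vanish at infinity and are positive definite in every dimension (Schoenberg, 1938). The Gaussian kernel has $S=1$.

Let $\Phi$ be the feature map into the RKHS $\mathcal H$. A *layer* is a map $f=W\Phi$ with $W$ linear, and its norm is
$$\|f\|=\|W\|_{\rm op}=\sup_{|v|=1}\|\langle v,f\rangle\|_{\mathcal H}.$$
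A layer of norm at most $B$ is bounded by $B$ and is $B$-Lipschitz. The function class of DKMs is
$$\mathcal F_{l,w}=\{f_l\circ\cdots\circ f_1:\mathcal X\to\mathbb R\ :\ \|f_i\|\le B\text{ for all } i\},$$
where every hidden space is $\mathbb R^w$, or $\ell_2$ if $w=\infty$. Fixed composite kernels arise when the hidden maps $W$ are isometries. The case $w=\infty$, $B=1$ is our formalization of the non-expansive maps between RKHSs considered by Zhang & Zhang (2023).

### 3.2. Related Complexity Measures

**Definition 3.1** (covering number). $\mathcal N(\varepsilon,\mathcal F)$ is the least size of a subset of $\mathcal F$ that approximates every member within $\varepsilon$ in the supremum norm.

**Definition 3.2** (Rademacher complexity). With $x_i$ drawn independently from $P$ and independent random signs $\epsilon_i$,
$$R_n(\mathcal F)=\sup_P\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|.$$

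**Definition 3.3** (shattering). $\mathcal F$ shatters $x_1,\dots,x_M$ with margin $\gamma$ at level $\theta$ if, for every $y\in\{\pm1\}^M$, some $f\in\mathcal F$ has $y_m(f(x_m)-\theta)\ge\gamma$ for all $m$.

On $\mathbb R^p$ we have $k(x)=\int e^{i\langle\omega,x\rangle}\rho_p(\omega)\,d\omega$, where the density $\rho_p$ is positive, radially decreasing, and has all moments. The next quantity counts the oscillations per coordinate that a layer can produce at amplitude $e^{-t}$.

**Definition 3.4** (resolution). For $t>0$, let $\Omega_p(t)=\max\{1,\sup\{|\omega|:\rho_p(\omega)\ge e^{-t}\}\}$ and
$$\nu_p(t)=\Omega_p(t)+\frac{t}{\ln(e+t/\Omega_p(t))},\qquad V(t)=1+t\,\nu_d(t)^d+t^2\,\nu_w(t)^w .$$

These functions are nondecreasing, and $\nu_p(t)\ge t/\ln(e+t)$. Since $\rho_p$ decays faster than every power, $\nu_p(t)=e^{o(t)}$.

## 4. Generalization Bounds Based on the Covering Number

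This section proves the upper bounds. We first control the smoothness of a composition and then the entropy of one layer.

**Lemma 4.1.** *Let $F$ be a composition of $m\ge1$ layers of norm at most $B$ and of arbitrary widths. For each $j\ge1$, its $j$-th derivative satisfies*
$$\|\mathrm D^jF\|\le C_j\begin{cases}B^m,&B<1,\\ m^{(j-1)/2},&B=1,\\ B^{jm},&B>1.\end{cases}$$
*If $B\le1$, the range of $F$ has diameter at most $C/\sqrt m$.*

*Proof Sketch.* The first and second derivatives of $\Phi$ have orthogonal ranges. At $B=1$, the curvatures of successive layers therefore add in squares. □

**Lemma 4.2.** *On a fixed cube in $\mathbb R^p$, the unit ball $\mathcal B$ of $\mathcal H$ satisfies $\ln\mathcal N(e^{-t},\mathcal B)\le Ct\,\nu_p(Ct)^p$ for $t\ge1$.*

*Proof Sketch.* We discard the high frequencies and replace the others by Taylor polynomials. □

**Theorem 4.3.** *(a) If $w<\infty$, then*
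$$R_n(\mathcal F_{l,w})\le C\begin{cases}n^{-1/2},&B\le1,\\ \min\{1,\sqrt{V(Cl)/n}\},&B>1.\end{cases}$$
*(b) If $w=\infty$, then*
$$R_n(\mathcal F_{l,\infty})\le C\begin{cases}n^{-1/2},&B<1,\\ n^{-1/2}+\min\{l^{-1/2},\sqrt{l^{d/2-1}/n}\},&B=1,\\ \min\{1,\sqrt{B^{dl}/n}\},&B>1.\end{cases}$$

*Remark 4.4.* The second case of (a) is the layerwise covering argument, with Lemma 4.2 in place of the pseudo-dimension. The other cases cover whole blocks of layers at once, which is what removes the depth at $B=1$ in (a).

## 5. A Lower Bound for Finite Width

In this section $B>1$ and $2\le w<\infty$. Although a layer cannot copy its input, it can act on *directions* without error. For a unit vector $e$, let
$$Q_e(z)=2\langle e,z\rangle z-|z|^2e .$$
For a unit vector $u\perp e$, this map sends $\cos\theta\,e+\sin\theta\,u$ to $\cos2\theta\,e+\sin2\theta\,u$. We write $\vartheta(z)$ for the angle between $z$ and $e_1$. Superscripts on maps denote iteration.

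In each dimension $p$ we fix a radial function $\chi$ with $\chi(0)=1$ and $\chi\ge1/2$ on $[-1,1]^p$, whose Fourier transform is smooth, nonnegative and supported in $\{|\omega|\le1/4\}$. Every polynomial multiple of $\chi$ lies in $\mathcal H$.

**Lemma 5.1.** *There are constants $1<b<B$ and $0<r_*<r_0\le1$ with the following properties, where $I=[r_*/2,r_0]$ and $|u|=1$.*

*(a) There is a layer $a$ of norm $b$, the amplifier, with $a(ru)=\varphi(r)u$. On $(0,r_0]$ we have $\varphi'>0$ and $\varphi''<0$. Moreover, $\varphi(0)=0$, $\varphi'(0)=b$ and $\varphi(r_*)=r_*$.*

*(b) For each unit vector $e$ there is a composition $T_e$ of $O(1)$ layers of norm at most $b$ with $T_e(ru)=\psi(r)Q_e(u)$ for $r\in I$. Here $\psi:I\to I$ is a fixed smooth map with $0<\psi'\le1/2$.*

*Proof Sketch.* We take $a=-b\nabla k$, and let $T_e$ be a small multiple of $\chi Q_e$ followed by amplifiers. □

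The next lemma lets one layer store on the order of $\nu_p(t)^p$ real numbers.

**Lemma 5.2.** *For each $p$ there is a constant $\Lambda$ such that the following holds for large $t$, with $\nu=\nu_p(t)$. Let $X\subset[-1,1]^p$ be $\Lambda/\nu$-separated, with a unit vector $v_x$ at each $x\in X$. There is a smooth function $g$, depending linearly on data $(\alpha_x,\alpha'_x)_{x\in X}$, with*
$$g(x)=\alpha_x,\qquad \partial_{v_x}g(x)=\nu\alpha'_x\qquad(x\in X).$$
*If the data lie in $[-1,1]$, then:*

*(a) $\chi g$ and $\langle\cdot,e_1\rangle\chi g$ have RKHS norm $e^{O(t)}$;*

*(b) $|g|+|\nabla g|\le C_\zeta\nu^{-3}$ at all points of $[-1,1]^p$ at distance at least $\zeta>0$ from $X$.*

*Proof Sketch.* Powers of a rescaled Dirichlet kernel give bumps of width $1/\nu$ and a diagonally dominant interpolation system. □

Each stored number can be converted into $t$ labels by $O(t)$ further layers.

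**Lemma 5.3.** *Let $t$ be a positive integer, and let $F:\mathbb R^d\to\mathbb R^w$ be a composition of $O(t)$ layers $f_i$ of norm at most $b$. Let $x_1,\dots,x_M\in[-\frac12,\frac12]^d$ satisfy*
$$e^{-O(t)}\le|F(x_m)|\le r_*,\qquad \vartheta(F(x_m))\in[\pi/6,\pi/3].$$
*Given layers $h_i$, let $F_\eta$ be the composition of the layers $f_i+\eta h_i$, and put $G=\partial_\eta\,\vartheta(F_\eta)|_{\eta=0}$. Suppose that for every $v\in[0,1]^M$ there are $h_i$ of norm $e^{O(t)}$ with*
$$G(x_m)=0,\qquad\partial_1G(x_m)=v_m\qquad(m\le M).$$
*Then, for all $l\ge Ct$, the class $\mathcal F_{l,w}$ shatters $Mt$ points with margin $r_*/4$ at level $0$.*

*Proof Sketch.* After repeated angle doubling, inputs at geometrically spaced offsets from $x_m$ read successive digits of $v_m$. □

To use all $w$ hidden dimensions when $d<w$, we also need a curve that nearly fills a ball. Put $r_1=r_*/2$ and $r_2=\varphi(r_1)\in(r_1,r_*)$.

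**Lemma 5.4.** *There is a constant $\tau_0\in(0,1/2]$ such that, for every $\varepsilon\in(0,1/2]$, some composition $E:\mathbb R^d\to\mathbb R^w$ of $O(\ln(1/\varepsilon))$ layers of norm at most $b$ has the following property. The curve $E(\tau e_1)$, $0\le\tau\le\tau_0$, lies in $\{|z|\le r_*\}$ and passes within $\varepsilon$ of every point of $\{|z|\le r_2\}$.*

*Proof Sketch.* Doublings about tilted poles make the direction dense while the radius drifts slowly. We collapse the resulting thin shell to a small ball and amplify it. □

**Theorem 5.5.** *Let $B>1$, $d\ge1$ and $2\le w<\infty$. Then $\mathcal F_{l,w}$ shatters at least $cV(cl)$ points with margin $r_*/4$ at level $0$.*

*Proof Sketch.* We place $t\asymp l$ groups of points on geometrically spaced shells. The amplifiers carry one group at a time through a fixed region, where one layer writes on the order of $\nu_w(t)^w$ numbers into their angles. Later amplifiers preserve these angles, and Lemma 5.3 reads them out. □

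*Remark 5.6.* In the term $l^2\nu_w(l)^w$, one factor $l$ counts the layers, the factor $\nu_w(l)^w$ counts the numbers stored per layer, and the other factor $l$ counts the bits per number. In a network with finitely many weights per layer, the middle factor is bounded. In a DKM, added depth increases the effective size of every layer.

## 6. Lower Bounds for Infinite Width

At infinite width, isometric layers are available. Fix a linear isometry $\iota:\mathcal H\to\ell_2$, and let $\Psi_j=\Phi\circ(B\iota\Phi)^j$ on $\ell_2$.

**Lemma 6.1.** *Let $B\ge1$ and $j\ge1$. There is a random variable $Z_j\ge0$ with*
$$\langle\Psi_j(z),\Psi_j(z')\rangle=\mathbb E\,e^{-Z_j|z-z'|^2/2},\qquad \mathbb P(Z_j\ge\lambda_j)\ge\kappa_j,$$
*where $(\lambda_j,\kappa_j)=(cj,\,c/j)$ if $B=1$, and $(\lambda_j,\kappa_j)=(B^{2j}/2,\,c)$ if $B>1$.*

*Proof Sketch.* This is the second moment argument familiar from branching processes, with the moments supplied by Lemma 4.1. □

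**Theorem 6.2.** *If $B=1$, then $\mathcal F_{l,\infty}$ shatters at least $cl^{d/2}$ points with margin $c/\sqrt l$ at some level. If $B>1$, it shatters at least $cB^{dl}$ points with margin $c$ at level $0$.*

*Proof Sketch.* Isometric layers make the features of a fine grid well conditioned. One trained layer records the labels as lengths, and the remaining layers measure those lengths. □

## 7. Estimating the Sample Complexity

We now combine the bounds. Let $\mathcal L(f)$ and $\widehat{\mathcal L}(f)$ be the expected and empirical risks for the margin loss $\min\{1,\max\{0,1-yf(x)/\gamma\}\}$, with $y\in\{\pm1\}$. With probability at least $1-\delta$, every $f\in\mathcal F_{l,w}$ satisfies (Mohri et al., 2018)
$$\mathcal L(f)\le\widehat{\mathcal L}(f)+\frac2\gamma R_n(\mathcal F_{l,w})+\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

**Theorem 7.1.** *Let $2\le w\le\infty$. Every inequality in Theorem 4.3 also holds in reverse, with $c$ in place of $C$. If $B>1$ and $\gamma$ is a sufficiently small constant, the same upper and lower bounds hold for the minimax excess risk*
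$$\inf_{\hat f}\ \sup_P\Big[\mathbb E\,\mathcal L(\hat f)-\inf_{f\in\mathcal F_{l,w}}\mathcal L(f)\Big],$$
*where $\hat f$ ranges over all learning rules and $P$ over all distributions on $\mathcal X\times\{\pm1\}$.*

For a general kernel, the bounds involving $V$ match up to a constant factor in the depth. Suppose that $\ln(1/\rho_p(\omega))\asymp|\omega|^\alpha$ at infinity. Then $\nu_p(t)\asymp t/\ln t$ for $\alpha>1$, and $\nu_p(t)\asymp t^{1/\alpha}$ for $\alpha\le1$. In these cases the bounds match up to a constant factor in value:

| Kernel | Order of $V(l)$ |
|---|---|
| Gaussian ($\alpha=2$) | $l^{d+1}/\ln^d l+l^{w+2}/\ln^w l$ |
| Rational quadratic, inverse multiquadric ($\alpha=1$) | $l^{d+1}+l^{w+2}$ |
| Spectral exponent $0<\alpha<1$ | $l^{1+d/\alpha}+l^{2+w/\alpha}$ |

## 8. Discussion

Theorem 7.1 answers the question of Zhang & Zhang (2023) for these DKMs. At finite width $w\ge2$, a depth-independent bound of order $1/\sqrt n$ holds exactly when $B\le1$. At infinite width, it holds exactly when $B<1$, or when $B=1$ and $d\le2$. In all other cases the growth is at least polynomial, so logarithmic growth never occurs.

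For non-expansive layers of infinite width, the rate $\sqrt{l/n}$ is exact only for $d=4$. When $d\ge5$ and $n\asymp l^{d/2}$, the Rademacher complexity exceeds it by a factor of order $l^{d/4-1}$. Thus the assumption of bounded pseudo-dimension behind the earlier rate cannot be replaced by the norm constraint alone. The best bound that holds uniformly in the depth is $\sup_lR_n(\mathcal F_{l,\infty})\asymp n^{-1/\max\{d,2\}}$.

The results have limits. They are worst-case statements, and the finite-width lower bound uses exponentially close inputs. The constants are not uniform in $w$ or as $B\to1$. If layers are constrained in the Hilbert–Schmidt norm instead, all our upper bounds remain valid, but Theorem 5.5 transfers only for $B>\sqrt w$. The lower bound for $w=1$, non-smooth kernels and multiple kernel machines are not treated.

## 9. Conclusion

We determined how the capacity of DKMs with smooth radial kernels depends on the depth, below, at and above the critical layer norm. Natural next steps are bounds that are uniform in the width and sharp rates for well-separated data.

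## A. Appendix Outline

The proofs are arranged as follows:

- The upper bounds are in Appendix B.
- The lower bound for finite width is in Appendix C.
- The lower bounds for infinite width are in Appendix D.
- Tightness and the minimax rates are in Appendix E.

We use four standard facts.

**(F1)** (Dudley, 1967.) If all functions in $\mathcal F$ are bounded by $A$, then $R_n(\mathcal F)\le Cn^{-1/2}\int_0^A\sqrt{\ln(2\mathcal N(\varepsilon,\mathcal F))}\,d\varepsilon$.

**(F2)** (Kolmogorov & Tikhomirov, 1959.) Consider a class of functions on a cube of side $L\ge1$ in $\mathbb R^p$, with all derivatives of orders $0,\dots,p$ bounded by a constant. Its covering numbers satisfy $\ln\mathcal N(\varepsilon)\le CL^p/\varepsilon$.

**(F3)** On $\mathbb R^p$, the RKHS consists of the real functions $h(x)=\int e^{i\langle\omega,x\rangle}\hat h(\omega)\,d\omega$ with $\|h\|_{\mathcal H}^2=\int|\hat h|^2/\rho_p<\infty$.

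**(F4)** (Devroye et al., 1996, Chapter 14.) Given $M$ points and a classification rule trained on $n$ examples, some distribution with inputs in those points makes the expected error exceed the Bayes error by at least $c\min\{1,\sqrt{M/n}\}$.

## B. Generalization Bounds Based on the Covering Number

### B.1. Proof of Lemma 4.1

Put $\langle\omega,z\rangle=\sqrt S\sum_i\xi_i\langle z,e_i\rangle$, where the $\xi_i$ are standard normal and independent of each other and of $S$. We may realize $\Phi(z)$ as $e^{i\langle\omega,z\rangle}$ in complex $L^2$, viewed as a real Hilbert space. Then
$$\mathrm D^j\Phi(z)[v_1,\dots,v_j]=i^j\langle\omega,v_1\rangle\cdots\langle\omega,v_j\rangle\,\Phi(z).$$
Hence $\|\mathrm D^j\Phi\|\le C_j$ in every dimension. The map $\mathrm D\Phi(z)$ is an isometry, and its range is orthogonal to that of $\mathrm D^2\Phi(z)$.

Let $A_j(m)$ be the supremum of $\|\mathrm D^jF\|$ over compositions of $m$ layers. Then $A_1(m)\le B^m$, and $A_j(0)=0$ for $j\ge2$. Faà di Bruno's formula writes $\mathrm D^j(\Phi\circ F)$ as a sum over partitions of $\{1,\dots,j\}$. The term with one block is orthogonal to all terms with two blocks. Therefore
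$$A_j(m+1)\le B\sqrt{A_j(m)^2+C\Sigma_2^2}+C\sum_{r=3}^j\Sigma_r,\qquad \Sigma_r=\max_{\substack{j_1+\dots+j_r=j\\ j_s\ge1}}\ \prod_{s=1}^rA_{j_s}(m).$$

We use induction on $j\ge2$.

- If $B<1$, then $A_j(m+1)\le BA_j(m)+CB^{2m}$, which gives $A_j(m)\le CB^m$.
- If $B>1$, then $A_j(m+1)\le BA_j(m)+CB^{jm}$, which gives $A_j(m)\le CB^{jm}$.
- If $B=1$ and $m\le M$, then $\Sigma_r\le CM^{(j-r)/2}$. Induction on $m$ gives $A_j(m)\le\sqrt{CmM^{j-2}}+CmM^{(j-3)/2}$. Now take $m=M$.

For the diameter, let $s_i$ be the squared distance between the images of two inputs after $i$ layers. If $B\le1$, then $s_i\le2$ for $i\ge1$, and
$$s_{i+1}\le2\,\mathbb E(1-e^{-Ss_i/2})\le s_i-cs_i^2 .$$
The last step holds because the middle expression has derivative $1$ at zero and second derivative at most $-2c$ on $[0,2]$. Thus $1/s_{i+1}\ge1/s_i+c$, and $s_m\le C/m$. □

### B.2. Proof of Lemma 4.2

Let $s=C_0t$ with $C_0$ large, and put $\Omega=\Omega_p(s)$ and $\nu=\nu_p(s)$. For $h\in\mathcal B$, (F3) and the Cauchy–Schwarz inequality give $\int|\hat h|\le1$ and
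$$\int_{|\omega|>\Omega}|\hat h|\le\Big(\int_{\rho_p<e^{-s}}\rho_p\Big)^{1/2}\le e^{-s/4}\Big(\int\sqrt{\rho_p}\Big)^{1/2}\le e^{-t}/8 .$$

For $|\omega|\le\Omega$, replace $e^{i\langle\omega,x\rangle}$ by its Taylor polynomial of degree less than $m=\lceil C_1\nu\rceil$. For $C_1$ large, the error on the cube is at most $(C\Omega/m)^m\le(\Omega/(e\nu))^\nu$. Put $y=s/\Omega$. Since $\ln(e+y)\le\sqrt{e+y}$,
$$e\nu/\Omega=e+\frac{ey}{\ln(e+y)}\ge\sqrt{e+y}.$$
As $\nu\ge s/\ln(e+y)$, the error is at most $e^{-s/2}\le e^{-t}/8$.

Each $h$ is therefore within $e^{-t}/4$ of a real polynomial of degree less than $m$ that is bounded by $2$ on the cube. These polynomials lie in a space of dimension at most $m^p$. The volume bound for covering a finite-dimensional ball gives $\ln\mathcal N(e^{-t},\mathcal B)\le m^p\ln(Ce^t)$. □

### B.3. Proof of Theorem 4.3

Subtracting the constant $f(0)$ from each $f$ changes $R_n$ by at most $B/\sqrt n$.

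**Part (b).** Let $(A,L)$ be $(1,1)$, $(l^{-1/2},l^{1/2})$ or $(1,B^l)$ according as $B<1$, $B=1$ or $B>1$. By Lemma 4.1, the functions $x\mapsto(f(x/L)-f(0))/A$ have uniformly bounded derivatives of orders $0,\dots,d$ on $[-L,L]^d$. By (F1), (F2) and the trivial bound,
$$R_n(\mathcal F_{l,\infty})\le B/\sqrt n+CA\min\{1,\sqrt{L^d/n}\},$$
which is the claim.

**Part (a), $B\le1$.** It suffices to treat $B=1$. Let block $0$ be the first layer, and let block $j\ge1$ consist of the layers $i\le l$ with $2^{j-1}<i\le2^j$. There are $J=O(\ln l)$ blocks. Write $F_j$ for the map computed by block $j$, and $z_j$ for its input when $x=0$. Then $f-f(0)$ is the composition of the maps
$$G_j(y)=F_j(z_j+y)-F_j(z_j).$$

By Lemma 4.1, $G_j$ is evaluated only on a ball of radius $C2^{-j/2}$. By the same lemma, $y\mapsto2^{j/2}G_j(2^{-j/2}y)$ has bounded derivatives of each order on a fixed cube. So (F2) gives an $\varepsilon$-cover of the possible maps $G_j$ on that ball, of logarithmic size $C/\varepsilon$.

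All these maps are $1$-Lipschitz everywhere, so the errors of the blocks add. The centered class thus has $\ln\mathcal N(\varepsilon)\le CJ^2/\varepsilon$, and it is bounded by $C/\sqrt l$. By (F1), its Rademacher complexity is at most $CJl^{-1/4}/\sqrt n\le C/\sqrt n$.

**Part (a), $B>1$.** All hidden states lie in $[-B,B]^w$. Cover each layer within $e^{-t}$ by applying Lemma 4.2 to its coordinates. Replacing the layers one at a time changes the output by at most $lB^le^{-t}$ in total. Taking $t=u+Cl$ gives
$$\ln\mathcal N(e^{-u},\mathcal F_{l,w})\le CV(C(l+u))\qquad(u\ge0).$$
The integral in (F1) is at most $C\sqrt{V(2Cl)}+C\int_l^\infty e^{-u}\sqrt{V(2Cu)}\,du$. The last integral is bounded because $V(u)=e^{o(u)}$. Finally, $R_n\le B$ always holds. □

## C. A Lower Bound for Finite Width

### C.1. Proof of Lemma 5.1

The layer $a=b\,\mathrm D\Phi(0)^*\Phi=-b\nabla k$ has norm $b$, since $\mathrm D\Phi(0)$ is an isometry. Its radial profile is
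$$\varphi(r)=br\,\mathbb E[Se^{-Sr^2/2}]=b\big(r-\tfrac12\mathbb E[S^2]r^3+O(r^5)\big).$$
Choose $r_0\le1$, independently of $b$, such that $\varphi'>0$, $\varphi''<0$ and $(r^2\chi(r))'>0$ on $(0,r_0]$. Then choose $b\in(1,B)$ so close to $1$ that $\varphi(r_0)<r_0$. By strict concavity there is a unique fixed point $r_*\in(0,r_0)$, and $\varphi'(r_*)<1$. This proves (a).

We record three consequences for later use.

- The map $\varphi$ preserves $I$ and $[0,r_*]$.
- On $[0,r_2]$ we have $\varphi(r)\ge(1+c)r$.
- As $s\to\infty$, $\varphi^s\to r_*$ and $(\varphi^s)'\to0$ uniformly on compact subsets of $(0,r_0]$.

For a small constant $c_1$, the layer $c_1\chi Q_e$ has norm at most $b$ for every unit vector $e$. Let $T_e=a^s\circ(c_1\chi Q_e)$ and $\psi(r)=\varphi^s(c_1r^2\chi(r))$. A large constant $s$ gives (b). □

### C.2. Proof of Lemma 5.2

**A bump function.** Put $A=p+5$, $\Omega=\Omega_p(t)$, $\sigma_0=\pi/8$ and $c_0=1/(4\sqrt pA\sigma_0)$. Choose an odd integer $m\in[c_0\nu/2,\,c_0\nu]$, and define
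$$\sigma=\min\Big\{\sigma_0,\frac{\Omega}{2\sqrt pAm}\Big\},\qquad y(s)=\frac{\sin\sigma s}{\sin4\sigma},\qquad \mathsf P(y)=\frac{\sin(m\arcsin y)}{my}.$$
Up to sign, the numerator of $\mathsf P$ is a Chebyshev polynomial. So $\mathsf P$ extends to an even polynomial of degree $m-1$ with $\mathsf P(0)=1$. It satisfies $|\mathsf P|\le1$ on $[-1,1]$, and $|\mathsf P(y)|\le(2|y|)^m$ elsewhere. Let
$$\beta(z)=\prod_{j=1}^p\mathsf P\big(y(\langle z,e_j\rangle)\big)^A .$$
Then $\beta(0)=1$ and $\nabla\beta(0)=0$.

For $|s|\le2$ we have $c|s|\le|y(s)|\le1/\sqrt2$ and $|y'(s)|\le C$, uniformly in $\sigma$. On this range, the formula for $\mathsf P$ and Bernstein's inequality give $|\mathsf P|+|\mathsf P'|/m\le C/(1+m|y|)$. Hence
$$|\beta(z)|+|\nabla\beta(z)|/\nu\le C(1+\nu|z|)^{-A}\qquad(z\in[-2,2]^p).\tag{1}$$

The function $\beta$ is a trigonometric polynomial with $e^{O(t)}$ frequencies, each of norm at most $\Omega/2$. We claim that $\sup_{\mathbb R^p}|\beta|\le e^{O(t)}$. If $\Omega\ge t$, then $\nu\le2\Omega$, so $\sigma=\sigma_0$ and $|\beta|\le1$. If $\Omega<t$, then $|y|\le C/\sigma\le C(1+t/\Omega)$, and
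$$\ln\sup|\beta|\le C\nu\ln(e+t/\Omega)=C\big(\Omega\ln(e+t/\Omega)+t\big)\le Ct .$$
The absolute values of the coefficients of $\beta$ therefore sum to $e^{O(t)}$.

**Interpolation.** We seek $g$ in the form
$$g(z)=\sum_{x\in X}\big(\lambda_x+\lambda'_x\,\nu\langle v_x,z-x\rangle\big)\beta(z-x).$$
The term indexed by $x$ contributes exactly $(\lambda_x,\lambda'_x)$ to $(g(x),\partial_{v_x}g(x)/\nu)$. If all coefficients lie in $[-1,1]$, then by (1) the other terms contribute at most
$$C\sum_{x'\ne x}(1+\nu|x-x'|)^{1-A}\le C\Lambda^{1-A}.$$
This is at most $1/2$ for a large constant $\Lambda$. The system is then invertible, and data in $[-1,1]$ give coefficients in $[-2,2]$.

Since $|X|\le C\nu^p$, inequality (1) bounds $|g|+|\nabla g|$ at distance at least $\zeta$ from $X$ by $C\nu^{p+1}(\nu\zeta)^{1-A}=C_\zeta\nu^{-3}$. This proves (b).

Both functions in (a) are linear combinations, with total coefficient $e^{O(t)}$, of functions $e^{i\langle\omega,z\rangle}q(z)\chi(z)$. Here $|\omega|\le\Omega/2$, and $q$ is a monomial of degree at most two. Each of these has a bounded Fourier transform supported in a ball of radius $1/4$ inside $\{|\omega|<\Omega\}$. On that set $\rho_p\ge\min\{e^{-t},\rho_p(e_1)\}$, so (F3) gives (a). □

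### C.3. Proof of Lemma 5.3

**Linearization.** After rescaling $\eta$ by a factor $e^{O(t)}$, the maps $(\eta,z)\mapsto(\eta,f_i(z)+\eta h_i(z))$ have derivatives of orders one to three bounded by a constant for $|\eta|\le1$. By the chain rule, the corresponding derivatives of $(\eta,x)\mapsto F_\eta(x)$ are $e^{O(t)}$.

Hence there is a number $L=e^{O(t)}$, at least $2$ and independent of $v$, such that the following hold for $0\le\eta,\tau\le1/L$:

- All perturbed layers have norm at most $B$.
- The point $z=F_\eta(x_m+\tau e_1)$ is within $|F(x_m)|/10$ of $F(x_m)$, and $1/L\le|z|\le r_0$.
- The angle $\Theta_m(\eta,\tau)=\vartheta(z)$ has partial derivatives of orders one to three bounded by $L$.

The third property uses that $\vartheta(z)$ stays away from $0$ and $\pi$. Taylor's formula and the hypothesis on $G$ now give
$$|\Theta_m(\eta,\tau)-\Theta_m(0,\tau)-\eta\tau v_m|\le L(\eta^2+\eta\tau^2).\tag{2}$$

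**Encoding.** Put $\delta=1/(100L\,64^t)$ and $\tau_i=8^i\delta$ for $0\le i<t$. Let $j$ be the least integer for which $\eta:=2\pi/(2^j\delta)$ is at most $\delta/(100L)$. Then $j=O(t)$. Multiplying (2) by $2^j$ gives
$$|2^j\Theta_m(\eta,\tau_i)-2^j\Theta_m(0,\tau_i)-2\pi8^iv_m|\le2\pi L(\eta/\delta+64^t\delta)\le\pi/25 .$$

The points $x_m+\tau_ie_1\in\mathcal X$ and the numbers $\Theta_m(0,\tau_i)$ do not depend on $v$. Let labels $y_{m,i}\in\{\pm1\}$ be given. The $(i+1)$-st octal digit of $v_m$ determines which of eight arcs of length $\pi/4$ contains $2\pi8^iv_m$ modulo $2\pi$. Choose these digits so that $2^j\Theta_m(0,\tau_i)+2\pi8^iv_m$ is within $\pi/4$ of $0$ when $y_{m,i}=1$, and within $\pi/4$ of $\pi$ otherwise, modulo $2\pi$. Since $\pi/4+\pi/25<\pi/3$,
$$y_{m,i}\cos\big(2^j\Theta_m(\eta,\tau_i)\big)\ge1/2 .$$

**Readout.** Follow $F_\eta$ by $O(t)$ amplifiers, which bring all radii into $I$ and preserve directions. Then apply $T_{e_1}^j$, and finally the scalar layer $\langle e_1,a\rangle$. The output at $x_m+\tau_ie_1$ is $\varphi(r)\cos(2^j\Theta_m(\eta,\tau_i))$ for some $r\in I$, and $\varphi(r)\ge r_*/2$. The depth is $O(t)$, and inserting more amplifiers gives any larger depth. □

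### C.4. Proof of Lemma 5.4

We may assume that $\varepsilon$ is small, and it suffices to reach accuracy $C\varepsilon$. Let $\mathbb S^j$ be the unit sphere of the span of $e_1,\dots,e_{j+1}$.

**Step 1: filling the sphere.** We claim that, for $1\le j\le w-1$, some composition $\Pi$ of $O(\ln(1/\varepsilon))$ maps $Q_e$ sends $\mathbb S^1$ to an $\varepsilon$-dense subset of $\mathbb S^j$. For $j=1$ we take the identity.

For $j\ge2$, put $e=(e_1+e_{j+1})/\sqrt2$. For each $u\in\mathbb S^j\cap e^\perp$, the point $\cos\theta(u)\,e+\sin\theta(u)\,u$ lies in $\mathbb S^{j-1}$, where
$$\theta(u)=\pi/2+\arctan\big(\sqrt2\langle u,e_{j+1}\rangle\big).$$
The linear function $\langle u,e_{j+1}\rangle$ is nonzero on $e^\perp$. So on each cap of radius $\varepsilon/2$ in $\mathbb S^j\cap e^\perp$, the values of $\theta$ fill an interval of length at least $c\varepsilon^2$.

Choose $q=O(\ln(1/\varepsilon))$ with $2^qc\varepsilon^2\ge2\pi$. Given a point $\cos\alpha\,e+\sin\alpha\,u$ of $\mathbb S^j$, some $u'$ within $\varepsilon/2$ of $u$ has $2^q\theta(u')\equiv\alpha$ modulo $2\pi$. Thus $Q_e^q(\mathbb S^{j-1})$ is $\varepsilon/2$-dense in $\mathbb S^j$. Since $Q_e$ is $4$-Lipschitz on the sphere, the claim follows from the case $j-1$ with accuracy $4^{-q}\varepsilon/2$.

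**Step 2: filling a thin shell.** Start with the layer
$$x\mapsto c_2\chi(x)\big(e_1+(1+\langle x,e_1\rangle)e_2\big),$$
where $c_2$ is a small constant. Along $x=\tau e_1$, both its radius and its angle have positive derivative on some interval $[0,\tau_0]$ with $\tau_0\le1/2$. A constant number of amplifiers moves the radius into $I$.

Next apply $T_{e_1}$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times, and then the blocks $T_e$ corresponding to $\Pi$ for $j=w-1$. We obtain a curve $R(\tau)u(\tau)$ with $|u|=1$. On every parameter interval of length $C\varepsilon$, the values of $u$ are $\varepsilon$-dense in $\mathbb S^{w-1}$.

The radius $R$ results from $O(\ln(1/\varepsilon))$ applications of $\psi$. Since $\psi$ contracts by a factor of at least two and $\ln\psi'$ is Lipschitz on $I$, the oscillation of $\ln R'$ is at most $C+C\sum_i2^{-i}$. Hence $c\kappa\le R'\le C\kappa$ for some $\kappa\in[\varepsilon^C,1]$.

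**Step 3: collapsing the shell.** Apply the layer $z\mapsto c_3(|z|^2-R(0)^2)\chi(z)z$, where $c_3$ is a small constant. The curve becomes $\varrho(\tau)u(\tau)$, with
$$0\le\varrho\le r_2,\qquad\varrho(0)=0,\qquad\varrho_0:=\varrho(\tau_0)\ge c\kappa,\qquad|\varrho'|\le C\varrho_0 .$$
Given a point of the ball of radius $\varrho_0$, choose $\tau$ to match its radius, and then move $\tau$ by at most $C\varepsilon$ to match its direction within $\varepsilon$. This shows that the curve passes within $C\varepsilon\varrho_0$ of every point of that ball.

**Step 4: amplifying.** Put $\varrho_i=\varphi^i(\varrho_0)$, and let $N$ be the first index with $\varrho_N\ge r_2$. The $\varrho_i$ grow geometrically up to that index. Hence $N=O(\ln(1/\varepsilon))$, and
$$b^N\varrho_0=\varrho_N\prod_{i<N}\frac{b\varrho_i}{\varphi(\varrho_i)}\le\exp\Big(C\sum_{i<N}\varrho_i^2\Big)\le C .$$
The map $a^N$ is $b^N$-Lipschitz, preserves $\{|z|\le r_*\}$, and sends the ball of radius $\varrho_0$ onto the ball of radius $\varrho_N$. Appending it completes the construction. □

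### C.5. Proof of Theorem 5.5

The class contains the constants $\pm B$, obtained from $f_{l-1}=0$ and $f_l=\pm Bk$. It therefore shatters one point, which settles bounded $l$.

Otherwise let $t=\lfloor l/C\rfloor$ be large. We verify the hypothesis of Lemma 5.3 twice, first with $M\ge c\nu_d(t)^d$ and then with $M\ge ct\,\nu_w(t)^w$. The larger of the two shattered sets has at least $cV(t)$ points.

**Storage in the first layer.** Let $F=c_2\chi\cdot(e_1+e_2)$ and $h_1=c_2\chi g\cdot(e_2-e_1)$, with $c_2$ small. For small $\eta$ we have $\vartheta(F_\eta)=\pi/4+\arctan(\eta g)$, so $G=g$. Apply Lemma 5.2 to a grid of spacing $\Lambda/\nu_d(t)$ in $[-\frac12,\frac12]^d$, with all directions equal to $e_1$. This gives the first value of $M$.

**Storage in the hidden layers.** Put $\nu=\nu_w(t)$. Fix a closed ball $U$ of positive radius inside the open set
$$\{z:\ r_1<|z|<r_2,\ \ \pi/6<\vartheta(z)<\pi/3\}.$$
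Take $E$ from Lemma 5.4 with $\varepsilon=b^{-t}/\nu$, so that $E$ has $O(t)$ layers. Define
$$F=a^t\circ E,\qquad z_i(\tau)=a^i(E(\tau e_1))\qquad(0\le i\le t,\ 0\le\tau\le\tau_0).$$

*Choice of points.* Each point of $U$ has a preimage under $a^i$ of norm at most $r_2$, and $a^i$ is $b^t$-Lipschitz. So each curve $z_i$ passes within $1/\nu$ of every point of $U$.

Take a grid of spacing $(\Lambda+4)/\nu$ consisting of at least $c\nu^w$ points whose closed $2/\nu$-neighborhoods lie in $U$. Inside each neighborhood, $z_i$ travels a distance of at least $1/\nu$ in time at most $1/2$. We can therefore choose a parameter $\tau$ at which $z_i(\tau)$ lies in that neighborhood and
$$|\dot z_i(\tau)|\ge1/\nu.\tag{3}$$
For $0\le i<t$, let $\mathcal T_i$ be the set of chosen parameters. The set $X_i=z_i(\mathcal T_i)\subset U$ is $\Lambda/\nu$-separated.

*The orbit of a chosen point.* Let $\tau\in\mathcal T_i$. The radii $|z_j(\tau)|$ form an increasing orbit of $\varphi$ in $(0,r_*)$. They are below $r_1$ for $j<i$ and above $r_2$ for $j>i$. Hence, for a constant $\zeta>0$,
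$$\operatorname{dist}(z_j(\tau),U)\ge\zeta\qquad(j\ne i).\tag{4}$$
In particular, the sets $\mathcal T_i$ are disjoint. We also have
$$|\dot z_j(\tau)|\le C|\dot z_i(\tau)|\qquad\text{for all }j.\tag{5}$$

To prove (5), split the velocity into its tangential and radial parts. From time $i$ to time $j$, the tangential part is multiplied by $|z_j|/|z_i|\le2$. The radial part is multiplied by
$$\prod_{i\le s<j}\varphi'(|z_s|)\quad\text{if }j>i,\qquad\qquad\prod_{j\le s<i}\frac1{\varphi'(|z_s|)}\quad\text{if }j<i.$$
Forward orbits of $[r_1,r_2]$ converge uniformly to $r_*$, where $\varphi'<1$. Backward orbits converge uniformly to $0$, where $\varphi'>1$. So in either product all factors are bounded, and only $O(1)$ of them exceed one.

*The perturbation.* For $0\le i<t$, perturb the amplifier that acts on $z_i$ by
$$h_i(z)=g_i(z)\chi(z)\langle z,e_1\rangle\,e_1 .$$
Here $g_i$ comes from Lemma 5.2, with nodes $X_i$, directions $\dot z_i/|\dot z_i|$, and data $(\alpha_\tau,\alpha'_\tau)_{\tau\in\mathcal T_i}$. The layers of $E$ are not perturbed.

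We have $\vartheta\circ a=\vartheta$ and $\partial_1\vartheta(z)=-\sin\vartheta(z)/|z|$. Near each chosen parameter, the chain rule therefore gives
$$G(\tau e_1)=\sum_{i<t}\langle\nabla\vartheta(z_{i+1}),h_i(z_i)\rangle=-\sin\vartheta\cos\vartheta\cdot\Gamma(\tau),\qquad\Gamma(\tau)=\sum_{i<t}g_i(z_i)\mu(z_i).$$
In this formula $\vartheta=\vartheta(z_0(\tau))$, and
$$\mu(z)=\frac{|z|\chi(z)}{\varphi(|z|)}=\frac{\chi(z)}{b\,\mathbb E[Se^{-S|z|^2/2}]}$$
is smooth and positive on the closed unit ball.

*Independence of the layers.* Consider the linear map $\mathsf M$ that sends the data to the pairs
$$\Big(\frac{\Gamma(\tau)}{\mu(z_i(\tau))},\ \frac{\Gamma'(\tau)}{\nu\,\mu(z_i(\tau))\,|\dot z_i(\tau)|}\Big),\qquad0\le i<t,\ \ \tau\in\mathcal T_i .$$
Let the data lie in $[-1,1]$, and let $\tau\in\mathcal T_i$. The $i$-th term of $\Gamma$ contributes $(\alpha_\tau,\ \alpha'_\tau+O(1/\nu))$. By (4), (5) and Lemma 5.2(b), all other terms together contribute $O(t\nu^{-3})$. Since $t\le\nu^2$ for large $t$,
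$$\|\mathsf M-\mathrm{Id}\|_{\infty\to\infty}\le C/\nu\le1/2 .$$

Given numbers $v_\tau\in[0,1]$, we can thus solve $\Gamma(\tau)=0$ and $\Gamma'(\tau)=-v_\tau/(\sin\vartheta\cos\vartheta)$ at all chosen parameters at once. By (3), the solution has data of size $O(1)$. Lemma 5.2(a) then gives $\|h_i\|\le e^{O(t)}$.

For this solution, $G(\tau e_1)=0$ and $\partial_1G(\tau e_1)=v_\tau$. Moreover, $F(\tau e_1)$ has norm in $[r_1,r_*]$ and angle in $[\pi/6,\pi/3]$. Lemma 5.3 applies with $M=\sum_i|\mathcal T_i|\ge ct\nu^w$. □

## D. Lower Bounds for Infinite Width

### D.1. Proof of Lemma 6.1

By induction on $j$, the kernel $\langle\Psi_j(z),\Psi_j(z')\rangle$ is a continuous function of $|z-z'|$ and equals $1$ on the diagonal. It is positive definite on $\ell_2$. By Schoenberg (1938), every such kernel has the stated form for some $Z=Z_j\ge0$.

Restrict the kernel to a line. Its second and fourth derivatives at zero give
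$$\mathbb EZ=|\mathrm D\Psi_j\,e_1|^2=B^{2j},\qquad3\,\mathbb EZ^2=|\mathrm D^2\Psi_j[e_1,e_1]|^2 .$$
The map $\iota\Psi_j$ is a composition of $j+1$ layers of norm at most $B$, so Lemma 4.1 applies to it.

If $B>1$, then $\mathbb EZ^2\le CB^{4j}$, and the Paley–Zygmund inequality proves the claim.

If $B=1$, then $\mathbb EZ^2\le Cj$. As $|z-z'|\to\infty$, the quantity $|\Psi_j(z)-\Psi_j(z')|^2$ tends to $2\,\mathbb P(Z>0)$. The diameter bound thus gives $\mathbb P(Z>0)\le C/j$. For small $c$ it follows that $\mathbb E[Z\mathbf 1_{Z\ge cj}]\ge1/2$. By the Cauchy–Schwarz inequality, $\mathbb P(Z\ge cj)\ge1/(4\,\mathbb EZ^2)\ge c/j$. □

### D.2. Proof of Theorem 6.2

The constants $\pm B$ settle bounded $l$, so let $l$ be large. For a given $j$, take a grid $x_1,\dots,x_M$ in $\mathcal X\subset\ell_2$ of spacing $C/\sqrt{\lambda_j}$, with $M\ge c\lambda_j^{d/2}$.

For $C$ large and every $Z\ge\lambda_j$, the matrix $(e^{-Z|x_m-x_{m'}|^2/2})$ has off-diagonal row sums at most $1/2$, and so dominates $\frac12\mathrm{Id}$. For smaller $Z$ it is positive semidefinite. The Gram matrix of the vectors $\Psi_j(x_m)$ therefore dominates $\sigma^2\,\mathrm{Id}$, where $\sigma^2=\kappa_j/2$.

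Given labels $y$, define a linear map $W$ by
$$W\Psi_j(x_m)=\begin{cases}0,&y_m=1,\\ \sigma e_m,&y_m=-1,\end{cases}$$
and let it vanish on the orthogonal complement of these vectors. The Gram bound gives $\|W\|_{\rm op}\le1$. So $W\Psi_j$ is a composition of $j+1$ admissible layers.

**The case $B>1$.** Take $j=l-3$, so that $M\ge cB^{dl}$ and $\sigma$ is a constant. The layer $z\mapsto k(z)e_1$ has norm one. It sends the two label classes to the fixed distinct points $p_+=e_1$ and $p_-=k(\sigma e_1)e_1$. The last layer $\frac12(k(z-p_+)-k(z-p_-))$ has norm at most one, and its values at these points are $\pm\frac12(1-k(p_+-p_-))$.

**The case $B=1$.** Take $j=\lfloor l/2\rfloor-1$ and $j'=l-j-2$, so that $M\ge cl^{d/2}$. The remaining $j'+1$ layers realize every function in the unit RKHS ball of the kernel $K=\langle\Psi_{j'},\Psi_{j'}\rangle$. Let
$$K'(z,z')=\kappa_{j'}\,\mathbb E\big[e^{-Z_{j'}|z-z'|^2/2}\ \big|\ Z_{j'}\ge\lambda_{j'}\big].$$
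The kernel $K-K'$ is positive semidefinite, so the unit ball of $K'$ lies in that of $K$ (Aronszajn, 1950). We may therefore use the function $K'(\cdot,0)/\sqrt{\kappa_{j'}}$.

This function equals $\sqrt{\kappa_{j'}}$ at $0$ and is at most $\sqrt{\kappa_{j'}}\,e^{-\lambda_{j'}\sigma^2/2}$ at each $\sigma e_m$. Since $\lambda_{j'}\sigma^2\ge c$, the gap is at least $c/\sqrt l$. □

## E. Estimating the Sample Complexity

### E.1. Proof of Theorem 7.1

Suppose that $\mathcal F$ shatters $M$ points with margin $\gamma'$ at level $\theta$. Draw the inputs uniformly from these points, and let $Y_m$ be the sum of the signs $\epsilon_i$ attached to the $m$-th point. Then
$$\sup_{f\in\mathcal F}\sum_i\epsilon_if(x_i)\ge\theta\sum_i\epsilon_i+\gamma'\sum_m|Y_m| .$$
We have $\mathbb EY_m^2=n/M$ and $\mathbb EY_m^4\le n/M+3(n/M)^2$. Hölder's inequality gives $\mathbb E|Y_m|\ge(\mathbb EY_m^2)^{3/2}/(\mathbb EY_m^4)^{1/2}$. Therefore
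$$R_n(\mathcal F)\ge\frac{\gamma'}{\sqrt{1+3n/M}}\ge\frac{\gamma'}2\min\{1,\sqrt{M/n}\}.$$
The constants $\pm B$ give $R_n\ge B/(2\sqrt n)$ in every case. Theorems 5.5 and 6.2 give the remaining reverse inequalities.

For the minimax risk, approximate empirical risk minimization has expected excess risk at most $CR_n/\gamma$, by symmetrization and contraction.

Conversely, let $B>1$, and let $\gamma$ be at most the margin in Theorem 5.5 or 6.2. For any distribution with inputs in the shattered set, some member of $\mathcal F_{l,w}$ has margin risk equal to the Bayes error. The margin risk of any predictor is at least the classification error of its sign. The lower bound now follows from (F4). □
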